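# Correlations from Variances: Identifiability of Covariance Regression under Any Pattern of Missing Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance regression model of Fox and Dunson (2015) reports a correlation for every pair of series, including pairs that are never recorded together. We ask when the data determine these correlations. The model has $k$ predictor-dependent loading vectors in a fixed $L$-dimensional subspace of $\mathbb R^p$. For $k<L<p$ and every pattern of jointly observed pairs, we prove that the covariance function is generically identified, up to unavoidable signs, exactly when a single covariance matrix could be completed by an oracle who knows the subspace and the noise variances. The condition can be checked by linear algebra. If no two series are ever observed together, it holds if and only if $p\ge kL-k(k-1)/2+1$. Two disjoint panels, each with fewer than $L$ series, can be merged if and only if $p\ge L+k$. We also prove posterior consistency and a stability bound that transfers convergence rates from observed to unobserved entries.

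**Keywords:** covariance regression, file matching, global rigidity, identifiability, latent factor model, missing data

## 1. Introduction

Large multivariate data sets are often collected in pieces. Neurons are recorded in separate sessions, surveys put different questions to different people, and surveillance sites report on different schedules. A joint model will estimate the dependence between two variables even if no record contains both. One would like to know whether such an estimate comes from the data or from the prior.

Our motivating example is the influenza analysis of Fox and Dunson (2015), who infer correlations for South Dakota in years when that state supplied no data. They explain this by a *transfer of knowledge* property. Their covariance function is
$$\Sigma(x)=\Theta\xi(x)\xi(x)'\Theta'+\Sigma_0, \tag{1}$$
so a row of $\Theta$ learned in one period can be combined with basis functions $\xi(x)$ learned from other regions in another. South Dakota does eventually report alongside the other regions. We ask how far the transfer extends without such overlap. In the extreme case, each observation reveals one coordinate, and the likelihood involves only the $p$ variance curves.

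Earlier work on unobserved pairs relies mainly on overlap. Bishop and Yu (2014) complete a low-rank covariance from overlapping principal blocks, Vinci (2024) links partial factor models through shared variables, and Nonnenmacher et al. (2017) also exploit latent dynamics. Heteroscedasticity is a known source of identification (Sentana and Fiorentini, 2001; Rigobon, 2003), but there the covariance matrices are fully observed and the target is their decomposition. Uniqueness of a low-rank matrix given *known* linear measurements is studied in rigidity theory (Connelly, 2005; Gortler et al., 2010; Singer and Cucuringu, 2010) and in matrix recovery (Rong et al., 2021). In our problem, the measurements of $\xi(x)\xi(x)'$ have unknown coefficients $\Theta$ and an unknown offset $\Sigma_0$. Without the offset, the variance-only case is a positive semidefinite factorization problem, for which Lahat et al. (2021) give algorithms.

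We show that these additional unknowns do not change which patterns suffice. Our results are as follows.

1. *A necessary and sufficient condition for identification under every pattern* (Theorem 4).
2. *Identification from finitely many predictor values* (Theorem 7).
3. *Posterior consistency and stability* (Theorems 8 and 9).
4. *Exact thresholds for two designs without overlap* (Corollaries 10 and 11).

The oracle part of Theorem 4 adapts the stress arguments of Connelly (2005) and Gortler et al. (2010). The new part is the recovery of the column space of $\Theta$ and of $\Sigma_0$. The closest work in method is that of Gortler et al. (2019). They recover an unknown graph from unlabeled distances, using fibers of the Gauss map to pass from a higher-rank measurement variety to the rank-one variety. We make a similar descent for a continuous family of unknown affine measurement maps. Our tool is the classical notion of focal points on those fibers (Akivis and Goldberg, 2004).

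Section 2 gives the model and the identification results. Section 3 treats the posterior, and Section 4 works out the two examples. Proofs are collected in Appendix A.

## 2. Covariance Regression with Unobserved Pairs

### 2.1 Model Specification

Fix $1\le k<L<p$. The *model* consists of all functions (1) in which $\Theta\in\mathbb R^{p\times L}$, the function $\xi:\mathcal X\to\mathbb R^{L\times k}$ is continuous, and $\Sigma_0$ is diagonal with positive entries. This is the $(k,L)$-decomposability of Fox and Dunson (2015, Remark 3), with continuous basis functions. The predictor has an atomless distribution $P$ with compact support $\mathcal X\subset\mathbb R^q$. A scalar predictor is allowed.

Let $x_i\sim P$ and $y_i\mid x_i\sim N_p(0,\Sigma(x_i))$, independently over $i$. We observe $x_i$, a set $S_i\subset\{1,\dots,p\}$, and the coordinates of $y_i$ in $S_i$. The $S_i$ are i.i.d. and independent of the $(x_i,y_i)$, and each series has positive probability of being observed.

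The *pattern* $G$ is the graph that joins two series when they have positive probability of being observed together. Let $\pi$ set to zero all entries of a symmetric matrix except those on the diagonal and on the edges of $G$. The law of the data depends on $\Sigma$ exactly through $\pi\Sigma(\cdot)$.

Let $\mathcal E$ be the group of diagonal $\pm1$ matrices that are constant on each connected component of $G$. For $E\in\mathcal E$, no data can distinguish $\Sigma$ from $E\Sigma E$.

**Definition 1** *A function $\Sigma$ in the model is **identified** if every $\tilde\Sigma$ in the model with $\pi\tilde\Sigma=\pi\Sigma$ equals $E\Sigma E$ for some $E\in\mathcal E$ not depending on $x$.*

An identified function has uniquely determined absolute correlations and eigenvalues. If $G$ is connected, no ambiguity remains.

### 2.2 Prior Specification

We use the Fox–Dunson prior with dimensions $(k,L)$ and zero mean. Its three components are independent. The matrix $\Theta$ and the diagonal of $\Sigma_0$ have positive densities, and the entries of $\xi$ are independent Gaussian processes with a squared exponential kernel. The law of $\xi$ gives positive mass to every uniform neighborhood of a continuous function, because this kernel is universal (Steinwart, 2001).

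Identification requires $\xi$ to vary. Call $\xi$ *rich* if $P\{x:f(\xi(x))=0\}=0$ for every nonzero polynomial $f$ on $\mathbb R^{L\times k}$.

**Lemma 2** *Under the prior, $\xi$ is rich almost surely.*

### 2.3 Properties

#### 2.3.1 Identifiability

Write
$$D=kL-\frac{k(k-1)}2,\qquad F_\Theta(Z)=\pi(\Theta Z\Theta').$$
The symmetric $L\times L$ matrices of rank $k$ form a manifold of dimension $D$. At a matrix with column space $H$, its tangent space is
$$T_H=\operatorname{span}\{hu'+uh':h\in H,\ u\text{ arbitrary}\}.$$
A *stress* for $(\Theta,H)$ is a symmetric $p\times p$ matrix $\omega$ such that $\pi\omega=\omega$ and $H\subset\ker(\Theta'\omega\Theta)$.

**Definition 3** *A pair $(\Theta,H)$ with $\dim H=k$ is **regular** if*

- (R1) *$F_\Theta$ is injective on $T_H$, and*
- (R2) *the intersection of $\ker(\Theta'\omega\Theta)$ over all stresses $\omega$ equals $H$.*

*The pattern $G$ is **$(k,L)$-rigid** if a regular pair exists. A matrix $\Theta$ is regular if it belongs to a regular pair and all its $L\times L$ minors are nonzero.*

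Where (R1) holds, the stress spaces have constant dimension, and (R2) is a maximal rank condition. The regular pairs therefore form a Zariski open set. If one exists, then almost every pair and almost every $\Theta$ is regular. Rigidity can thus be decided, with probability one, by rank computations at a single random pair.

**Theorem 4** *For $1\le k<L<p$ and any pattern $G$, the following are equivalent.*

1. *For almost every $\Theta$, every $\Sigma_0$ and every rich $\xi$, the function $\Sigma$ is identified.*
2. *For almost every $(\Theta,\Xi)\in\mathbb R^{p\times L}\times\mathbb R^{L\times k}$, the matrix $\Xi\Xi'$ is the only positive semidefinite $M$ of rank at most $k$ with $F_\Theta(M)=F_\Theta(\Xi\Xi')$.*
3. *The pattern $G$ is $(k,L)$-rigid.*

*If these hold, statement 1 applies to every regular $\Theta$, and $\Sigma$ is identified with prior probability one. If they fail, then for almost every $(\Theta,\Sigma_0)$ there is a set of $\xi$ of positive prior probability on which $\Sigma$ is not identified.*

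Statement 2 is the oracle problem, in which $\Theta$ and $\Sigma_0$ are known. In statement 1 both are unknown, and the competing parameters need not be regular or rich.

For intuition, take $(k,L,p)=(1,2,3)$ with no edges. The three loadings satisfy a fixed linear relation, so the variance curves move on a quadric cone. Its vertex gives the noise variances, and its shape gives the relation up to signs.

In general, the observed entries move on a $D$-dimensional variety. Its tangent space is constant along certain affine subspaces, one for each possible column space of $\xi(x)$. The way these subspaces move reveals the rank of every matrix in them, including ranks that $\xi(x)\xi(x)'$ never attains. The point of rank zero gives $\Sigma_0$, and the points of rank one give the column space of $\Theta$.

**Remark 5** *Both low-rank assumptions matter. Suppose $G$ has no edges. If $k\ge L$, adding $tI$ to $\xi\xi'$ and subtracting $t\operatorname{diag}(\Theta\Theta')$ from $\Sigma_0$, for small $t>0$, changes the correlations but no variance. If $k\ge2$ and competitors may use $L+1$ columns, appending the $j$th coordinate vector to $\Theta$ lets the loadings of series $j$ be rotated freely. Theorem 4 therefore does not extend to an overspecified truncation, or to the choice $k=20$, $L=10$ made in the influenza analysis.*

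The dimensions are nevertheless determined among generic explanations of the data.

**Lemma 6** *Consider two functions of the form (1), each with its own dimensions $k<L<p$, a regular $\Theta$ and a rich $\xi$. If their observed entries agree, so do their dimensions.*

#### 2.3.2 Finitely Many Predictor Values

Richness involves infinitely many predictor values, but a finite number is enough.

**Theorem 7** *Let $\Theta$ be regular and $T>L(p-L)+p$. For $(\xi(x_1),\dots,\xi(x_T))$ outside a proper algebraic set, the following holds. If $\tilde\Sigma$ is in the model and $\pi\tilde\Sigma(x_t)=\pi\Sigma(x_t)$ for all $t\le T$, then there is $E\in\mathcal E$ with $\tilde\Sigma(x_t)=E\Sigma(x_t)E$ for all $t\le T$.*

For distinct $x_1,\dots,x_T$, the exceptional set has prior probability zero.

## 3. Posterior Consistency and Stability

Let the data come from a function $\Sigma^*$ in the model, with parameters $(\Theta^*,\xi^*,\Sigma_0^*)$. Write $\|\cdot\|$ for the Frobenius norm. For $A\subset\mathcal X$, define the full and observed losses by
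$$\ell_A(\Sigma)^2=\min_{E\in\mathcal E}\int_A 1\wedge\|\Sigma-E\Sigma^*E\|^2\,dP,\qquad d(\Sigma)^2=\int_{\mathcal X}1\wedge\|\pi(\Sigma-\Sigma^*)\|^2\,dP.$$

**Theorem 8** *If $\Theta^*$ is regular and $\xi^*$ is rich, then for every $\delta>0$ the posterior probability of $\{\ell_{\mathcal X}(\Sigma)>\delta\}$ tends to zero almost surely.*

Thus the posterior learns entries of $\Sigma^*$ that never appear in the likelihood, up to the signs in $\mathcal E$. The next result shows that they are no harder to estimate than the observed entries, outside an arbitrarily small set of predictor values.

**Theorem 9** *Let $G$ be $(k,L)$-rigid. For almost every $\Theta^*$, every $\Sigma_0^*$, every rich $\xi^*$ and every $\eta>0$, there are a set $A$ with $P(A)>1-\eta$ and a constant $C$ such that*
$$\ell_A(\Sigma)\le C\,d(\Sigma)\qquad\text{for all }\Sigma\text{ in the model}.$$

Any posterior contraction rate in $d$ is therefore also a rate in $\ell_A$.

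## 4. Two Designs without Overlap

We first consider the case in which only variances are available.

**Corollary 10** *The pattern with no edges is $(k,L)$-rigid if and only if*
$$p\ge kL-\frac{k(k-1)}2+1.$$
*More generally, every pattern is rigid if $p\ge D+1$, and no pattern with $m$ edges is rigid if $p+m\le D$.*

For example, with $k=3$ and $L=10$, the variance curves of 28 series almost surely determine all 378 absolute correlation curves. Jointly observing the 27 pairs of any spanning tree also determines the signs.

Our second example is file matching with no response variable in common.

**Corollary 11** *Let $G$ consist of two disjoint complete graphs, of sizes $p_1$ and $p_2$. If $\max(p_1,p_2)\ge L$, then $G$ is $(k,L)$-rigid. Otherwise it is $(k,L)$-rigid if and only if $p_1+p_2\ge L+k$.*

Static completion aligns two blocks through at least $k$ shared variables. Here that role is played by $p-L$ unknown linear relations between the loadings of the two panels, which heteroscedasticity reveals.

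## 5. Discussion

For $k<L<p$, transfer of knowledge extends to exactly those patterns that would suffice if $\Theta$ and $\Sigma_0$ were known. The sufficiency statements hold with any mean function, since the law of the data still determines $\pi\Sigma$. A mean that shares the loadings carries further information and may lower the thresholds.

Several questions remain. The constant in Theorem 9 depends on the truth and may be large when $\xi^*$ varies little. We have given no reconstruction algorithm with a running time guarantee. We have also not determined whether the shrinkage prior with $L=\infty$ favors the smallest subspace strongly enough to overcome the ambiguity in Remark 5.

## Appendix A: Proofs of Theorems and Lemmas

Except in Lemma 14, algebraic sets are complex. A prime always denotes the ordinary transpose, and Definition 3 applies verbatim over $\mathbb C$.

Let $\mathcal V$ be the irreducible $D$-dimensional variety of symmetric $L\times L$ matrices of rank at most $k$. It is the image of $\Xi\mapsto\Xi\Xi'$. Let $S_H$ be the space of symmetric matrices with column space contained in $H$. If $\dim H=k$, then $S_H\subset T_H$ and $\dim S_H=k(k+1)/2$. Write $F=F_\Theta$, and let $Y$ be the Zariski closure of $F(\mathcal V)$.

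For $\omega=\pi\omega$ we have $\operatorname{tr}(\omega F(Z))=\operatorname{tr}(\Theta'\omega\Theta Z)$. The stresses for $(\Theta,H)$ are therefore the annihilator of $F(T_H)$. By (R2),
$$F(T_{H_1})=F(T_{H_2})\ \Longrightarrow\ H_1=H_2\qquad\text{when both pairs }(\Theta,H_i)\text{ are regular}. \tag{2}$$

**Lemma 12** *Let $\Theta$ be regular. Then $\dim Y=D$. There is a dense Zariski open set $Y^\circ$ of smooth points of $Y$, each having exactly one preimage $M\in\mathcal V$. This preimage has rank $k$, and $(\Theta,\operatorname{col}M)$ is regular.*

**Proof** Condition (R1) gives $\dim Y=D$. The matrices of rank less than $k$, together with those whose column space is not regular, form a proper closed subset of $\mathcal V$. Remove from $Y$ the closure of the image of this subset, the singular locus, and the closure of $Y\setminus F(\mathcal V)$. Each has dimension less than $D$.

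Two preimages of a remaining point $y$ have column spaces satisfying $F(T_{H_1})=T_yY=F(T_{H_2})$. By (2), $H_1=H_2$. The preimages then agree by (R1). ∎

The next lemma is the main step.

**Lemma 13** *Let $\Theta$ be regular, let $\tilde\Theta$ be any complex $p\times L$ matrix, and let $\Delta$ be diagonal. Put $\tilde F=F_{\tilde\Theta}$. If $Y$ is contained in the closure of $\Delta+\tilde F(\mathcal V)$, then $\Delta=0$ and $\operatorname{col}\tilde\Theta=E\operatorname{col}\Theta$ for some $E\in\mathcal E$.*

**Proof**

*Step 1: matching column spaces.* The closure of $\Delta+\tilde F(\mathcal V)$ is irreducible of dimension at most $D$, so it equals $Y$. By generic smoothness, there is a rank-$k$ matrix at which $\Delta+\tilde F$ is an immersion and takes a value in $Y^\circ$. Both $F$ and $\Delta+\tilde F$ give local holomorphic parameterizations of $Y$ near that value. Hence there is a biholomorphism $f:O\to O'$ between Euclidean open sets of rank-$k$ matrices such that
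$$F\circ f=\Delta+\tilde F,\qquad F(O')\subset Y^\circ. \tag{3}$$

The map $\operatorname{col}$ from rank-$k$ matrices to the Grassmannian is a submersion, so $B=\operatorname{col}(O)$ is open. Let $M\in O$ have column space $K$. Differentiating (3) shows that $\tilde F$ is injective on $T_K$ and that
$$\tilde F(T_K)=F(T_{\operatorname{col}f(M)}).$$
By (2), the space $g(K):=\operatorname{col}f(M)$ depends only on $K$. Since $O\cap S_K$ is a nonempty open subset of $S_K$, equation (3) gives
$$\Delta+\tilde F(S_K)\subset F(S_{g(K)}). \tag{4}$$

*Step 2: extending to singular matrices.* The identity $g\circ\operatorname{col}=\operatorname{col}\circ f$ shows that $g$ is a holomorphic submersion. Its source and target have equal dimension, so it is a local biholomorphism.

Both sides of (4) are affine spaces of dimension $k(k+1)/2$, so they are equal. The equation
$$F(A_K(Z))=\Delta+\tilde F(Z) \tag{5}$$
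therefore defines an affine bijection $A_K:S_K\to S_{g(K)}$. By Cramer's rule it depends holomorphically on $K$.

Consider the vector bundle $\{(K,Z):Z\in S_K\}$ over the Grassmannian, and define
$$\rho(K,Z)=Z,\qquad \Psi(K,Z)=(g(K),A_K(Z)).$$
The differential of $\Psi$ is block triangular with invertible diagonal blocks. Thus $\Psi$ is a local biholomorphism at every $(K,Z)$ with $K\in B$, whatever the rank of $Z$. Equation (5) reads
$$F\circ\rho\circ\Psi=\Delta+\tilde F\circ\rho. \tag{6}$$

*Step 3: recovering rank.* Choose a basis in which $K$ is spanned by the first $k$ coordinate vectors. Local coordinates on the bundle are $(X,C)$, with $C$ symmetric and
$$\rho(X,C)=\begin{pmatrix}I\\X\end{pmatrix}C\begin{pmatrix}I\\X\end{pmatrix}'.$$
At $X=0$ the differential is
$$(\dot X,\dot C)\longmapsto\begin{pmatrix}\dot C&C\dot X'\\ \dot XC&0\end{pmatrix}.$$
So the image of $d\rho$ at $(K,Z)$ lies in $T_K$ and has dimension
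$$\frac{k(k+1)}2+(L-k)\operatorname{rank}Z.$$
The maps $\tilde F$ and $F$ are injective on $T_K$ and $T_{g(K)}$, respectively. Comparing the ranks of the differentials in (6), and using $L>k$, we obtain
$$\operatorname{rank}A_K(Z)=\operatorname{rank}Z\qquad\text{for all }K\in B,\ Z\in S_K.$$

*Step 4: ranks zero and one.* Taking $Z=0$ gives $A_K(0)=0$, and then (5) gives $\Delta=0$.

The union of the spaces $g(K)$, $K\in B$, contains a nonempty open set of vectors $u$. Since $\Theta$ has no zero row, we may shrink this set so that $\Theta u$ has no zero coordinate. For such a $u\in g(K)$, the matrix $A_K^{-1}(uu')$ has rank one. Write it as $\tilde u\tilde u'$. By (5),
$$\pi\big((\tilde\Theta\tilde u)(\tilde\Theta\tilde u)'\big)=\pi\big((\Theta u)(\Theta u)'\big).$$
The diagonal entries give $\tilde\Theta\tilde u=E\Theta u$ for a sign matrix $E$. The edge entries give $E\in\mathcal E$.

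The finitely many linear spaces $\{u:E\Theta u\in\operatorname{col}\tilde\Theta\}$, $E\in\mathcal E$, thus cover an open set. One of them is all of $\mathbb C^L$. Since $\Theta$ has rank $L$, the result follows. ∎

For the converse we adapt the degree argument of Gortler et al. (2010).

**Lemma 14** *Suppose $G$ is not $(k,L)$-rigid, and let $\Theta$ be real of rank $L$. There are an open set $O\subset\mathbb R^{L\times k}$ of full measure and a continuous map $\tau:O\to\mathbb R^{L\times k}$ such that, for all $\Xi\in O$,*
$$F(\tau(\Xi)\tau(\Xi)')=F(\Xi\Xi'),\qquad\tau(\Xi)\tau(\Xi)'\ne\Xi\Xi'.$$

**Proof** We work over $\mathbb R$. Let $\mathcal V_+$ be the manifold of positive semidefinite matrices of rank $k$. Call $M\in\mathcal V_+$ *ambiguous* if another point of $\mathcal V_+$ has the same image under $F$.

It suffices to show that ambiguous matrices are dense. The corresponding set of $\Xi$ is then dense and semialgebraic. Semialgebraic choice supplies $\tau$, and a semialgebraic map is continuous off a closed set of lower dimension (Bochnak et al., 1998).

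If (R1) fails for every $H$, the constant rank theorem gives fibers of positive dimension on a dense open set, and we are done. Otherwise (R1) holds on a dense open set, where (R2) must fail. Let $J$ denote the common kernel in (R2). Take $M=\Xi\Xi'$ in the dense open set on which (R1) holds and $h=\dim J>k$ is locally constant. Put $H=\operatorname{col}\Xi$. We claim that
$$F(S_J)=F\{\Xi A'+A\Xi':\operatorname{col}A\subset J\}. \tag{7}$$

The right side is clearly contained in the left. Let $Z\in S_J$. Every stress annihilates $F(Z)$, so $F(Z)\in F(T_H)$ and $F(Z)=F(\Xi A'+A\Xi')$ for some $A$.

Fix a stress $\omega$ and any $L\times k$ matrix $R$. Since the stress spaces have constant dimension, $\omega$ extends to a smooth family of stresses $\omega_t$ for $\operatorname{col}(\Xi+tR)$. Put $\Omega_t=\Theta'\omega_t\Theta$. Let $Q_t$ be the orthogonal projection onto the corresponding common kernel, which is smooth in $t$ because $h$ is locally constant.

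Differentiating $\Omega_tQ_t=0$ and $\Omega_t(\Xi+tR)=0$ at $t=0$ gives $Q_0\dot\Omega Q_0=0$ and $\dot\Omega\Xi=-\Omega_0R$. Hence
$$0=\operatorname{tr}(\dot\Omega Z)=\operatorname{tr}(\dot\omega F(Z))=2\operatorname{tr}(A'\dot\Omega\Xi)=-2\operatorname{tr}(A'\Omega_0R).$$
As $R$ and $\omega$ are arbitrary, $\operatorname{col}A\subset J$. This proves (7).

Let $\mathcal W=\mathcal V_+\cap S_J$ and $V=F(S_J)$. By (7) and (R1), the map $F:\mathcal W\to V$ is a local diffeomorphism at $M$, and both spaces have dimension $hk-k(k-1)/2$. Moreover, $F$ is proper on positive semidefinite matrices, because $\operatorname{tr}F(Z)=\operatorname{tr}(\Theta Z\Theta')$.

Let $N\subset V$ be the image of the positive semidefinite matrices in $S_J$ of rank less than $k$. This is a closed semialgebraic set of codimension at least $h-k+1\ge2$, so $V\setminus N$ is connected. The proper map
$$F:\mathcal W\setminus F^{-1}(N)\to V\setminus N$$
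therefore has a degree modulo two. The degree is zero, since $-F(M)$ has negative trace and is not attained. Every regular value thus has an even number of preimages. By Sard's theorem, $M$ is a limit of ambiguous matrices. ∎

**Proof of Lemma 2** Let $f_1,\dots,f_r$ be a basis of the polynomials of degree at most $b$. At distinct points $x_1,\dots,x_r$, the values of $\xi$ have a joint density, since the kernel is strictly positive definite. The determinant $\det[f_i(\xi(x_j))]$ is a nonzero polynomial in those values, so it is almost surely nonzero.

Since $P$ is atomless, Fubini's theorem shows that, almost surely, this determinant is nonzero for $P^r$-almost every tuple. A nonzero polynomial of degree at most $b$ that vanished on $\xi(x)$ for a set of $x$ of positive measure would contradict this. Now intersect over $b$. ∎

**Proof of Theorem 4** Assume statement 3, and let $\Theta$ be regular. Lemma 12 gives statement 2.

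For statement 1, let $\xi$ be rich, put $M(x)=\xi(x)\xi(x)'$, and suppose that $\pi\tilde\Sigma=\pi\Sigma$. By richness, the points $F(M(x))$ are Zariski dense in $Y$. They lie in $\Delta+\tilde F(\mathcal V)$, where $\Delta=\tilde\Sigma_0-\Sigma_0$. By Lemma 13, there is $E\in\mathcal E$ such that
$$E\tilde\Sigma(x)E=\Theta\tilde M(x)\Theta'+\Sigma_0,\qquad\tilde M(x)\in\mathcal V.$$
Thus $F(\tilde M(x))=F(M(x))$. By richness, this point lies in $Y^\circ$ for almost every $x$, so $\tilde M(x)=M(x)$ almost everywhere. Continuity and the full support of $P$ give $E\tilde\Sigma E=\Sigma$ on $\mathcal X$. Lemma 2 then gives identification with prior probability one.

Now suppose statement 3 fails. Lemma 14 shows that statement 2 fails. Let all $L\times L$ minors of $\Theta$ be nonzero, and let $\xi$ be rich with values in the set $O$ of Lemma 14. Such $\xi$ have positive prior probability, because they include almost every function uniformly close to a constant in $O$. Replacing $\xi$ by $\tau\circ\xi$ gives $\tilde\Sigma\ne\Sigma$ with the same observed entries.

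Suppose that $\tilde\Sigma=E\Sigma E$. Then $E\Theta\operatorname{col}\xi(x)\subset\operatorname{col}\Theta$ for all $x$. By richness the columns of the matrices $\xi(x)$ span $\mathbb R^L$, so $E$ preserves $\operatorname{col}\Theta$. This space then splits between the two eigenspaces of $E$. If $E$ has $s$ positive entries, the condition on minors gives
$$L=(L-p+s)_++(L-s)_+.$$
Since $p>L$, this forces $s\in\{0,p\}$. Then $\tilde\Sigma=\Sigma$, a contradiction. So $\Sigma$ is not identified, and statement 1 fails. ∎

**Proof of Lemma 6** Call the dimensions $(k,L)$ and $(\tilde k,\tilde L)$. By richness and Lemma 12, the Zariski closure of the observed entries has dimension $D=\tilde D$. Step 1 of Lemma 13 needs only this equality of dimensions, so (4) holds and gives $\tilde k\le k$. By symmetry $\tilde k=k$, and then $\tilde L=L$. ∎

**Proof of Theorem 7** Put $U=\operatorname{col}\Theta$. Consider pairs $\alpha=(\tilde U,\Delta)$ consisting of an $L$-dimensional subspace of $\mathbb C^p$ and a diagonal matrix. They form a variety of dimension $a=L(p-L)+p$. Let
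$$I_\alpha=\{\Delta+\pi W:W=W',\ \operatorname{rank}W\le k,\ \operatorname{col}W\subset\tilde U\}.$$
Exclude the finitely many pairs $(EU,0)$, $E\in\mathcal E$. For every other $\alpha$, Lemma 13 gives $\dim(Y\cap I_\alpha)\le D-1$. The constructible set of tuples $(\alpha,y_1,\dots,y_T)$ with all $y_t\in Y\cap I_\alpha$ therefore has dimension at most
$$a+T(D-1)<TD.$$
Its projection to $Y^T$ is not dense.

Outside a proper algebraic set of values $(\xi(x_t))_t$, the tuple $(F(M(x_t)))_t$ avoids this projection and lies in $(Y^\circ)^T$. Given a competitor, choose $\tilde U\supset\operatorname{col}\tilde\Theta$ and put $\Delta=\tilde\Sigma_0-\Sigma_0$. Then $\alpha=(EU,0)$ for some $E$, and Lemma 12 finishes the proof. ∎

Theorems 8 and 9 share a compactness argument. From here on, $F$, $Y$ and $Y^\circ$ refer to $\Theta^*$. We write $U^*=\operatorname{col}\Theta^*$ and $M^*=\xi^*\xi^{*\prime}$. For $\Sigma_n$ in the model, write $\Sigma_n(x)=W_n(x)+\Sigma_{0,n}$, and choose an $L$-dimensional space $U_n$ containing the columns of every $W_n(x)$.

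**Lemma 15** *Let $\Theta^*$ be regular and $\xi^*$ rich. If $d(\Sigma_n)\to0$, then along a subsequence, for some $E\in\mathcal E$,*
$$U_n\to EU^*,\qquad\Sigma_{0,n}\to\Sigma_0^*,\qquad\Sigma_n(x)\to E\Sigma^*(x)E\quad\text{for almost every }x.$$

**Proof** Pass to a subsequence along which $\pi\Sigma_n(x)\to\pi\Sigma^*(x)$ on a set of full measure. At each point of this set, the positive semidefinite matrices $W_n(x)$ and $\Sigma_{0,n}$ are bounded, because their diagonals are. Passing to a further subsequence, we have $U_n\to\tilde U$ and $\Sigma_{0,n}\to\tilde\Sigma_0$.

Every limit point $W$ of $W_n(x)$ has rank at most $k$, has its columns in $\tilde U$, and satisfies $\pi W+\tilde\Sigma_0=\pi\Sigma^*(x)$. Richness and Lemma 13 give $\tilde U=EU^*$ and $\tilde\Sigma_0=\Sigma_0^*$. For almost every $x$, Lemma 12 then shows that the only possible limit point is $E\Theta^*M^*(x)\Theta^{*\prime}E$. ∎

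**Proof of Theorem 8** The prior gives positive mass to every uniform neighborhood of $\Sigma^*$, and hence to every Kullback–Leibler neighborhood of the true law of one observation. By the theorem of Schwartz (1965), the posterior mass of every weak neighborhood of that law tends to one almost surely. It therefore suffices to show that weak convergence of the observation laws of a sequence $\Sigma_n$ to the true law implies $\ell_{\mathcal X}(\Sigma_n)\to0$.

Let $s$ be an observation set of positive probability, and let $t\in\mathbb R^p$ be supported on $s$. Put
$$h_n(x)=e^{-t'\Sigma_n(x)t/2},\qquad h(x)=e^{-t'\Sigma^*(x)t/2}.$$
The bounded continuous test functions $1_{\{S=s\}}h(x)\cos(t'y)$ and $1_{\{S=s\}}\cos(\sqrt2\,t'y)$ give
$$\int hh_n\,dP\to\int h^2\,dP,\qquad\int h_n^2\,dP\to\int h^2\,dP.$$
Hence $h_n\to h$ in $L^2(P)$. Taking $t$ to be a coordinate vector, or a sum of two, shows that $d(\Sigma_n)\to0$. Lemma 15, applied to arbitrary subsequences, and dominated convergence give $\ell_{\mathcal X}(\Sigma_n)\to0$. ∎

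**Proof of Theorem 9** Fix $T$ as in Theorem 7, and consider the map
$$(U,\Sigma_0,W_1,\dots,W_T)\longmapsto(\Sigma_0+\pi W_t)_{t\le T}, \tag{8}$$
where each $W_t$ is symmetric of rank $k$ with columns in $U$. Its domain is a smooth irreducible variety. The proof of Theorem 7 shows that it has finite fibers at a Zariski dense set of points. It is therefore an immersion off a proper algebraic set, which does not depend on $\Sigma_0$. For almost every $\Theta^*$, richness allows us to choose $x_1,\dots,x_T$ from any set of full $P$-measure so that (8) is an immersion at the true parameters. Fix such a $\Theta^*$ that is also regular.

Choose a compact set $\mathcal K\subset\mathcal V_+\cap F^{-1}(Y^\circ)$ such that $A=\{x:M^*(x)\in\mathcal K\}$ has $P(A)>1-\eta$. For $M\in\mathcal K$, and for $\tilde M$ in any fixed bounded set of positive semidefinite matrices of rank at most $k$, we have
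$$\|\tilde M-M\|\le C_1\|F(\tilde M-M)\|. \tag{9}$$
Indeed, a sequence of pairs violating this for larger and larger $C_1$ would, along a subsequence, have a common limit by Lemma 12. The normalized differences would then accumulate at a unit tangent vector annihilated by $F$, contrary to (R1).

Suppose the theorem fails. Then there are $\Sigma_n$ with $\ell_A(\Sigma_n)>nd_n$, where $d_n=d(\Sigma_n)$. We have $d_n\to0$ because $\ell_A\le1$, and $d_n>0$ by Theorem 4. Apply Lemma 15, and change signs so that $E=I$. Put
$$e_n(x)=\|\pi(\Sigma_n(x)-\Sigma^*(x))\|,\qquad r_n=\operatorname{dist}(U_n,U^*)+\|\Sigma_{0,n}-\Sigma_0^*\|,$$
where $\operatorname{dist}$ is the distance between orthogonal projections.

We claim that $r_n=O(d_n)$. Otherwise $d_n/r_n\to0$ along a subsequence. Since $r_n\to0$, we then have $e_n(x)/r_n\to0$ almost everywhere along a further subsequence. Choose $x_1,\dots,x_T$ as above, among the points where this limit holds and $\Sigma_n(x)\to\Sigma^*(x)$. An immersion is locally bi-Lipschitz, so
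$$r_n\le C_2\sum_{t}e_n(x_t)=o(r_n),$$
a contradiction.

Choose bases $\Theta_n$ of $U_n$ with $\|\Theta_n-\Theta^*\|=O(r_n)$, and write $W_n(x)=\Theta_nM_n(x)\Theta_n'$. Where $e_n(x)\le1$, the matrices $M_n(x)$ are uniformly bounded, and
$$\|F(M_n(x)-M^*(x))\|\le e_n(x)+O(r_n).$$
By (9), it follows that for all $x\in A$,
$$1\wedge\|\Sigma_n(x)-\Sigma^*(x)\|\le C_3\big((1\wedge e_n(x))+r_n\big).$$
Squaring and integrating gives $\ell_A(\Sigma_n)=O(d_n)$, which contradicts the choice of $\Sigma_n$. ∎

**Proof of Corollary 10** Under (R1), the stress space has dimension $p+m-D$. Since $k<L$, condition (R2) requires this to be positive. This proves necessity.

For sufficiency, let $H=\operatorname{span}(e_1,\dots,e_k)$ and $r=L-k$. Start with the $r+2$ rows
$$\theta_0=e_1,\qquad\theta_i=e_1+e_{k+i}\ \ (1\le i\le r),\qquad\theta_{r+1}=e_1-\sum_{i=1}^re_{k+i}.$$
With weights $\omega_0=-(r+1)$ and $\omega_1=\dots=\omega_{r+1}=1$, we have
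$$\sum_i\omega_i\theta_i\theta_i'=\begin{pmatrix}0&0\\0&I_r+\mathbf 1\mathbf 1'\end{pmatrix}.$$
These weights form a diagonal stress, and the displayed matrix has kernel exactly $H$. This gives (R2).

The functionals $Z\mapsto\theta_i'Z\theta_i$, $0\le i\le r$, are independent on $T_H$, as one sees by taking $Z=e_1u'+ue_1'$. The functionals $Z\mapsto\theta'Z\theta$, over all $\theta$, span the dual of $T_H$. We can therefore add $D-r-1$ rows to obtain (R1), for a total of $D+1$ rows. Further rows and edges preserve both conditions. ∎

**Proof of Corollary 11** We check statement 2 of Theorem 4 at a generic $(\Theta,\Xi)$. Let $V_1,V_2\subset\mathbb R^L$ be the row spaces of $\Theta$ for the two panels. A matrix $\tilde\Xi$ gives the same observed entries as $\Xi$ exactly when there are orthogonal matrices $O_1,O_2$ with $\tilde\Xi'=O_a\Xi'$ on $V_a$. If one $V_a$ is all of $\mathbb R^L$, then $\tilde\Xi\tilde\Xi'=\Xi\Xi'$.

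Otherwise $V_1+V_2=\mathbb R^L$, and $V_1\cap V_2$ has dimension $t=p-L<\min(p_1,p_2)$. If $t\ge k$, then $\Xi'$ maps the intersection onto $\mathbb R^k$. Hence $O_1=O_2$, and uniqueness follows.

If $t<k$, each $\Xi'V_a$ strictly contains $\Xi'(V_1\cap V_2)$. Choose a unit vector $w$ orthogonal to the latter space but to neither of the former. Taking $O_1=I$ and $O_2=I-2ww'$ defines a matrix $\tilde\Xi$ with the same observed entries. For suitable $v_a\in V_a$,
$$v_1'(\tilde\Xi\tilde\Xi'-\Xi\Xi')v_2=-2(w'\Xi'v_1)(w'\Xi'v_2)\ne0,$$
so uniqueness fails. ∎
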